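# SHARP SQUARE AND FOURTH-POWER LAWS COMPARING CONSENSUS NLMS FILTERS WITH ARBITRARY ESTIMATORS OF A RANDOM WALK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theorems for distributed adaptive filters usually start from an excitation condition. This paper asks whether the consensus normalized least mean squares (NLMS) filter needs more information than the tracking problem itself. The parameter is a random walk, and the noises are independent with smooth densities and bounded moments (Gaussian, for example). The combination weights are doubly stochastic or balanced in a weaker sense, with dominant diagonals and nonzero entries bounded below. The regressors may be generated by feedback from available past observations, and no excitation, stationarity, or mixing is assumed. For bounded regressors on a uniformly jointly connected network, we bound the time-averaged $p$th moment of the scaled filtering error by the $2p$th moment of the scaled error of any estimator, including a fusion center. For exogenous links with no connectivity assumption, the bound holds with $4p$ against any estimator using the same links. Neither exponent can be lowered, and no such law holds for general unbalanced links. For regressors with bounded moments of all orders, we also show that the filtering error has bounded moments of all orders if and only if the error of some estimator does, and we give an equivalent information condition.

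**Key words.** distributed adaptive filter, normalized least mean squares, information condition, oracle inequality, feedback, switching network

**AMS subject classifications.** 93E11, 93E15, 62M20, 68W15

## 1. Introduction.

Consensus NLMS is among the cheapest ways for a sensor network to follow a drifting parameter. Each sensor stores one vector, corrects it by a gradient step, and averages it with those of its neighbors; see [17] for background. An optimal estimator may need the full statistical model and the raw data of every sensor. One would like to know whether this economy can make a solvable tracking problem unsolvable, and how much accuracy it can cost.

The theory for dependent signals approaches this question through information conditions. Guo [8] established the stability of single-sensor tracking algorithms under a conditional excitation condition, and Guo, Ljung, and Wang [9] characterized the stability of LMS for a class of weakly dependent signals. Xie and Guo [21] introduced a cooperative information condition for consensus NLMS on a fixed connected undirected graph. They proved that it implies $L_p$-exponential stability, and that the converse holds for $\phi$-mixing regressors; see also [22]. Later work uses conditions of this type for random graphs with a constant parameter [20], forgetting factor least squares [7], momentum LMS [13], and compressed communication [6]. For covariance-intersection Kalman filters, [12] replaces connectivity by observability conditions on the nodes that uniformly reach a given node.

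The condition of [21] is proposed there as the weakest possible. However, the necessity theorem supporting this requires mixing, and it concerns the homogeneous equation of one algorithm. It leaves open whether a better estimator can track when the condition fails, and whether consensus NLMS then tracks as well. Classical optimality results do not decide this. The $H^\infty$ optimality of LMS [10] concerns output errors, and the efficiency theorem of [14] concerns a constant parameter under global observability.

In this paper we compare consensus NLMS directly with an arbitrary estimator. For a random-walk parameter, smooth independent noises, and bounded regressors that may be generated by feedback, the worst-case price of using the filter is as follows. Errors are suitably scaled and compared through their time-averaged moments.

| Network | Competing estimator | Error of consensus NLMS |
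|---|---|---|
| balanced, uniformly jointly connected | sees all past data | at most its square |
| balanced, arbitrary exogenous links | sends unlimited messages over those links | at most its fourth power |
| unbalanced, arbitrary exogenous links | sends unlimited messages over those links | can be exponentially larger |

The exponents $2$ and $4$ are sharp. In the first two cases we also obtain an information condition that is sufficient for consensus NLMS, and necessary for every estimator, to have bounded error moments of all orders. It is strictly weaker than the condition of [21]. To our knowledge, these comparisons are new even for a single sensor.

The idea of the proof is that a slowly decaying solution of the error equation can be turned into a perturbation of the parameter path that no estimator can detect. Several ingredients are classical. Deriving decay from an observability inequality goes back to [1] in adaptive identification; see [4] for quantitative versions for damped semigroups. We use the weighted norms of [16, 18], Le Cam's two-point method [19], and the fact that output feedback does not change the form of the posterior law (see [3] for the Gaussian case).

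Section 2 describes the model and the algorithm, and section 3 collects the definitions and conditions. The theorems are stated in section 4 and proved in section 5, apart from sharpness, which is proved by the examples of section 6. Section 7 concludes.

## 2. Problem formulation.

Sensor $i\in\{1,\dots,n\}$ observes

$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad \theta_{k+1}=\theta_k+\gamma\omega_{k+1},\qquad k\ge0, \tag{2.1}$$

where $\theta_k,\varphi_k^i\in\mathbb R^m$ and $\gamma>0$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. Given $\mu\in(0,1)$ and row stochastic matrices $W_k=(w_k^{ij})$, the consensus NLMS filter is

$$\hat\theta_{k+1}^i=\sum_{j=1}^n w_k^{ij}\hat\theta_k^j+\mu\frac{\varphi_k^i}{1+|\varphi_k^i|^2}\big[y_k^i-(\varphi_k^i)^T\hat\theta_k^i\big]. \tag{2.2}$$

The algorithm of [21] is the case $W_k=I-\mu\nu\mathcal L$, where $\mathcal L$ is the Laplacian of a fixed graph with symmetric stochastic weights and $\mu(1+2\nu)\le1$.

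Put

$$A_k^i=\frac{\varphi_k^i(\varphi_k^i)^T}{1+|\varphi_k^i|^2},\qquad e_k^i=\hat\theta_k^i-\theta_k,\qquad \xi_k^i=\frac{\mu\varphi_k^iv_k^i}{1+|\varphi_k^i|^2}-\gamma\omega_{k+1}.$$

Then $0\le A_k^i\le I$, and the stacked error $e_k\in\mathbb R^{mn}$ satisfies

$$e_{k+1}=M_ke_k+\xi_k,\qquad (M_kx)^i=\sum_jw_k^{ij}x^j-\mu A_k^ix^i. \tag{2.3}$$

We write $\Phi(t,s)=M_{t-1}\cdots M_s$, with $\Phi(s,s)=I$.

## 3. Definitions and conditions.

### 3.1. Some definitions.

A pair $\{i,j\}$, $i\ne j$, is a *link* at time $k$ if $w_k^{ij}+w_k^{ji}>0$. Let $\mathcal G[s,t)$ be the undirected graph of all links at times $s,\dots,t-1$. We treat two cases together. Each comes with an exponent $\kappa$ and with sets $R_k^i$, which index the observations that a competitor may use at node $i$ and time $k$.

**Case (C): connected networks.** There is a constant integer $B\geq1$ such that $\mathcal G[s,s+B)$ is connected for every $s$. Set

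$$\kappa=2,\qquad R_k^i=\{(j,t):1\le j\le n,\ 0\le t<k\}.$$

**Case (U): unrestricted links.** No connectivity is assumed. Set

$$\kappa=4,\qquad R_k^i=\{(j,t):0\le t<k,\ j\text{ is in the component of }i\text{ in }\mathcal G[t,k)\}.$$

In Case (U), $R_k^i$ contains every observation that could reach node $i$ by time $k$. In both cases,

$$(j,t)\in R_k^i\quad\Longrightarrow\quad R_t^j\subset R_k^i. \tag{3.1}$$

Let $\mathcal F_0$ be a $\sigma$-algebra containing all exogenous information, including $\theta_0$ and the initial estimates. Let $\mathcal Y_k^i$ be generated by $\mathcal F_0$ and the variables $y_t^j1_{\{(j,t)\in R_k^i\}}$.

**DEFINITION 3.1.** *An estimator is any family of $\mathcal Y_k^i$-measurable vectors $\check\theta_k^i$. Its error is $\varepsilon_k=\max_i|\check\theta_k^i-\theta_k|$. It is $L_p$-stable if $\sup_k\mathbb E\varepsilon_k^p<\infty$. Likewise, the filter (2.2) is $L_p$-stable if $\sup_k\mathbb E|e_k|^p<\infty$.*

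An estimator may thus be nonlinear, and it may know the model, the initial parameter, and all exogenous signals.

**DEFINITION 3.2.** *A path is a sequence $h=(h_0,\dots,h_k)$ in $\mathbb R^m$ with $h_0=0$. For $k\ge1$, let*

$$J_k^i(h)=\frac1\mu\sum_{t=0}^{k-1}|h_{t+1}-h_t|^2+\mu\sum_{(j,t)\in R_k^i}h_t^TA_t^jh_t .$$

*The uncertainty indices are*

$$q_k^i=\max\{|h_k|^2:J_k^i(h)\le1\},\qquad q_k=\max\{1,q_k^1,\dots,q_k^n\}.$$

*Remark 3.1.* The index measures how far the parameter can be displaced without an implausible drift or a visible change in the data. The Schwarz inequality gives $q_k^i\le\mu k$. In Case (C), dynamic programming shows that $q_k^i=\lambda_{\max}(P_k)$, where

$$P_1=\mu I,\qquad P_{k+1}=\Big(P_k^{-1}+\mu\sum_jA_k^j\Big)^{-1}+\mu I.$$

### 3.2. Conditions.

**CONDITION 3.1 (balanced weights).** *There are constants $\beta,\pi_*\in(0,1]$ such that, for all $k$, $w_k^{ii}\ge(1+\mu)/2$, every nonzero off-diagonal entry of $W_k$ is at least $\beta$, and*

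$$\pi_{k+1}^TW_k=\pi_k^T$$

*for some $\mathcal F_0$-measurable probability vectors $\pi_k$ whose entries are all at least $\pi_*$.*

*Remark 3.2.* The weights of [21] satisfy this condition, and they fall under Case (C) with $B=1$ and $\mu/\beta$ independent of $\mu$. For doubly stochastic matrices one takes $\pi_k$ uniform. Given the bounds on the entries, suitable $\pi_k$ also exist for deterministic sequences that are bidirectional or uniformly strongly connected [16, 18].

**CONDITION 3.2 (feedback).** *Each $\varphi_k^i$ is $\mathcal Y_k^i$-measurable. The matrix $W_k$ is $\mathcal Y_k^1$-measurable in Case (C), and $\mathcal F_0$-measurable in Case (U).*

*Remark 3.3.* This only says that a regressor is built from exogenous signals and available past outputs. It covers autoregressions and control laws that use the current estimates. In a closed loop, the competitor is run on the same data as the filter.

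**CONDITION 3.3 (noise).** *The variables $\omega_k,v_k^i$ are mutually independent, independent of $\mathcal F_0$, and have mean zero. Their moments of each order are bounded uniformly in $k$ and $i$. For some constant $b$, each has a density $f$ satisfying*

$$f(x+h)f(x-h)\ge e^{-b|h|^2}f(x)^2\qquad\text{for all }x,h. \tag{3.2}$$

*Remark 3.4.* Inequality (3.2) is what we mean by a smooth density. It holds if $\nabla^2\log f\ge-bI$, and hence for nondegenerate Gaussian laws, their convolutions with other laws, and logistic laws.

## 4. The main results.

### 4.1. Stability and performance results.

The first theorem is deterministic.

**THEOREM 4.1.** *Let Condition 3.1 hold, in Case (C) or (U). For every sequence of regressors and all $0\le s\le t$,*

$$|\Phi(t,s)|\le C\exp\Big(-c\mu\sum_{k=s+1}^tq_k^{-\kappa}\Big). \tag{4.1}$$

*The constants $c,C>0$ depend only on $n,\pi_*,B,\mu/\beta$ in Case (C), and only on $n,\pi_*,\beta$ in Case (U).*

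The next theorem gives the square law ($\kappa=2$) and the fourth-power law ($\kappa=4$).

**THEOREM 4.2.** *Let Conditions 3.1–3.3 hold, in Case (C) or (U), and let $|\varphi_k^i|\le K$ for a constant $K$. For every estimator, every $p>0$, and every $N\ge1$,*

$$\frac1N\sum_{k=1}^N\mathbb E\Big|\frac{e_k}{\sqrt\mu}\Big|^p\le C\left\{1+\frac1N\sum_{k=1}^N\mathbb E\Big(\frac{\varepsilon_k}{\sqrt\mu}\Big)^{\kappa p}+\frac1{\mu N}\mathbb E\Big|\frac{e_0}{\sqrt\mu}\Big|^{p+2}\right\}. \tag{4.2}$$

*Here $C$ depends only on the quantities listed in Theorem 4.1 and on $p$, $K$, $b$, $\gamma/\mu$, and the moment bounds of the noises.*

*Remark 4.1.* Take $\mu$ proportional to $\gamma$ and keep the listed quantities fixed. Then (4.2) is uniform as $\gamma\to0$. If any estimator has error $O(\sqrt\gamma)$ in $L_{\kappa p}$, the filter has long-run average error $O(\sqrt\gamma)$ in $L_p$. This is the order obtained in [21, Theorem 4.2] from the cooperative information condition.

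With an arbitrarily small loss in the order of the moment, the comparison holds uniformly in time and for unbounded regressors.

**THEOREM 4.3.** *Let Conditions 3.1–3.3 hold, in Case (C) or (U), and let $e_0$ have finite moments of all orders. Suppose that either $n=1$, or $\sup_{k,i}\mathbb E|\varphi_k^i|^a<\infty$ for every $a>0$. If some estimator is $L_r$-stable, then the filter (2.2) is $L_p$-stable for every $0<p<r/\kappa$.*

### 4.2. Necessity of the information condition.

**COROLLARY 4.4.** *Under the assumptions of Theorem 4.3, the following are equivalent:*

*(i) some estimator is $L_p$-stable for every $p>0$;*

*(ii) $\sup_k\mathbb Eq_k^p<\infty$ for every $p>0$;*

*(iii) the filter (2.2) is $L_p$-stable for every $p>0$.*

*Remark 4.2.* Under these assumptions, (ii) is the weakest possible information condition for stability of all orders, whatever algorithm is used. In Case (U) it replaces both excitation and connectivity. On a fixed connected graph, the cooperative information condition implies (iii) by [21, Theorem 4.1], and hence (ii). Remark 6.1 shows that the converse fails.

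### 4.3. Sharpness of the exponents.

**THEOREM 4.5.** *Fix $\mu\in(0,1)$ and $\gamma>0$. Let the noises be standard Gaussian and $e_0=0$.*

*(a) In each of Cases (C) and (U), for any $r>0$ and $p>r/\kappa$, there is a system with symmetric weights and $|\varphi_k^i|\le1$, satisfying Conditions 3.1–3.3, in which some estimator is $L_r$-stable but $\mathbb E|e_k|^p\to\infty$.*

*(b) In Case (U) there is a system with $|\varphi_k^i|\le1$, satisfying Conditions 3.1–3.3 except for the requirement on $\pi_k$, in which some estimator is $L_r$-stable for every $r$ but $\mathbb E|e_k|^p\to\infty$ for every $p>0$.*

*All these estimators can be implemented by causal message passing along the links.*

*Remark 4.3.* By (a), the exponent $\kappa$ cannot be lowered in Theorem 4.2 or 4.3. By (b), no finite exponent works without balance.

## 5. Proofs of the main results.

We use the norms $\|x\|_k^2=\sum_i\pi_k^i|x^i|^2$, which satisfy $\pi_*|x|^2\le\|x\|_k^2\le|x|^2$. We abbreviate $\|x_k\|_k$ to $\|x_k\|$. Constants $c,C$ may change from line to line. In sections 5.1 and 5.2 they have the dependence stated in the theorem being proved.

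### 5.1. Proof of Theorem 4.1.

For a solution of $x_{k+1}=M_kx_k$, define

$$a_k^i=(x_k^i)^TA_k^ix_k^i,\qquad d_k=\mu\sum_ia_k^i+\sum_{i,j}w_k^{ij}|x_k^i-x_k^j|^2,\qquad D[s,t)=\sum_{k=s}^{t-1}d_k.$$

Note that $|A_k^ix_k^i|^2\le a_k^i$.

**LEMMA 5.1.** *Under Condition 3.1, $\|x_k\|^2-\|x_{k+1}\|^2\ge\pi_*d_k/4$.*

*Proof.* Fix $i$ and omit the subscript $k$. Put $\alpha=\mu/w^{ii}\le1$ and $z=x^i-\alpha A^ix^i$. Then $x_{k+1}^i=w^{ii}z+\sum_{j\ne i}w^{ij}x^j$, and

$$|z|^2\le|x^i|^2-\alpha a^i,\qquad |z-x^j|^2\ge\tfrac12|x^i-x^j|^2-\alpha^2a^i.$$

Every convex combination satisfies $|\sum_jw_ju_j|^2=\sum_jw_j|u_j|^2-\sum_{j<l}w_jw_l|u_j-u_l|^2$. Keep only the pairs containing $z$, and use $w^{ii}\ge1/2$ and $w^{ii}(1-w^{ii})\alpha^2\le\mu/2$. This gives

$$|x_{k+1}^i|^2\le\sum_jw^{ij}|x^j|^2-\frac\mu2a^i-\frac14\sum_jw^{ij}|x^i-x^j|^2.$$

Multiply by $\pi_{k+1}^i$ and sum over $i$. ∎

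**LEMMA 5.2.** *Under Condition 3.1, if $i,j$ lie in the same component of $\mathcal G[s,t)$, then for all $\tau,\tau'\in[s,t]$,*

$$|x_\tau^i-x_{\tau'}^j|^2\le8n^2\big(\mu(t-s)+\beta^{-1}\big)D[s,t).$$

*Proof.* See Appendix A. ∎

The following lemma is the main step. It builds a test path for $J_k^i$ from a solution of the homogeneous equation. Put $c_0=\max\{5,B\}$ in Case (C) and $c_0=5$ in Case (U), and let

$$L_k=\lceil c_0q_k/\mu\rceil.$$

**LEMMA 5.3.** *Under Condition 3.1, if $L_k\le k$, then every solution on $[k-L_k,k]$ satisfies*

$$\|x_k\|^2\le C(\mu L_k)^{\kappa-1}D[k-L_k,k).$$

*Proof.* Write $L=L_k$, $\lambda=\mu L$, and $D=D[k-L,k)$. Since $\lambda\ge5q_k\ge5$, every path satisfies

$$J_k^i(h)\ge5|h_k|^2/\lambda. \tag{5.1}$$

We use the cutoff

$$\psi_t=\max\{0,\,1-(k-t)/L\},\qquad 0\le t\le k, \tag{5.2}$$

and the inequality

$$u^TA_t^ju\le2a_t^j+2|u-x_t^j|^2,\qquad u\in\mathbb R^m. \tag{5.3}$$

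*Case (U).* Choose $i$ maximizing $|x_k^i|$, and put $u=x_k^i$ and $h_t=\psi_tu$. If $(j,t)\in R_k^i$ and $t\ge k-L$, then $j$ and $i$ lie in the same component of $\mathcal G[k-L,k)$. There are at most $nL$ such pairs. By (5.3) and Lemma 5.2,

$$J_k^i(h)\le\frac{|u|^2}\lambda+2D+16n^3\lambda(\lambda+\beta^{-1})D.$$

Comparing with (5.1) gives $\|x_k\|^2\le|u|^2\le C\lambda^3D$.

*Case (C).* Here the test path can follow the network average $\bar x_t=\sum_i\pi_t^ix_t^i$. By Condition 3.1,

$$\bar x_{t+1}-\bar x_t=-\mu\sum_i\pi_{t+1}^iA_t^ix_t^i.$$

Hence, for $k-L\le t<k$,

$$|\bar x_{t+1}-\bar x_t|^2\le\mu d_t,\qquad |\bar x_t-\bar x_k|^2\le\mu(k-t)D. \tag{5.4}$$

Let $\rho_t=\max_j|x_t^j-\bar x_t|^2$. Bound it by Lemma 5.2 on $[t',t'+B]$, where $t'=\min\{t,k-B\}$. This interval contains $t$, and it lies in $[k-L,k]$ because $L\ge B$. As $t$ varies, each $d_\tau$ is used at most $2B$ times. Therefore

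$$\mu\sum_{t=k-L}^{k-1}\rho_t\le16n^2B(\mu^2B+\mu/\beta)D\le CD. \tag{5.5}$$

Take $h_t=\psi_t\bar x_t$ for $t\ge k-L$, and $h_t=0$ before that. On the window,

$$h_{t+1}-h_t=\psi_{t+1}(\bar x_{t+1}-\bar x_t)+\bar x_t/L.$$

By (5.4),

$$\frac1\mu\sum_t|h_{t+1}-h_t|^2\le2D+\frac2\lambda\max_t|\bar x_t|^2\le6D+\frac{4|\bar x_k|^2}\lambda.$$

By (5.3) and (5.5), the second term of $J_k^i(h)$ is at most $CD$. Thus (5.1) yields $|\bar x_k|^2\le C\lambda D$.

Finally, by (5.5), one of the last $\lceil1/\mu\rceil$ times $t<k$ has $\rho_t\le CD$. For this time $\mu(k-t)\le2$, so Lemma 5.1 and (5.4) give

$$\|x_k\|^2\le\|x_t\|^2\le|\bar x_t|^2+\rho_t\le2|\bar x_k|^2+CD\le C\lambda D.$$

This completes the proof. ∎

The windows in Lemma 5.3 overlap and can have very different lengths. A covering argument combines them with only a constant loss.

**LEMMA 5.4.** *Under Condition 3.1, there is a constant $C_1$ such that $\mu\sum_{k=s+1}^tq_k^{-\kappa}>C_1$ implies $\|\Phi(t,s)x\|_t\le\frac12\|x\|_s$ for all $x$.*

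*Proof.* Suppose that a solution has $\|x_s\|=1$ and $\|x_t\|>1/2$. Since $\mu L_k\le(c_0+1)q_k$, it suffices to bound

$$\mu^{1-\kappa}\sum_{k=s+1}^tL_k^{-\kappa} \tag{5.6}$$

by a constant. For every integer $L\ge1$,

$$\sum_{l\in\mathbb Z}\max\{L,|l|\}^{-\kappa}\le5L^{1-\kappa}. \tag{5.7}$$

Indices with $k-L_k<s$ satisfy $L_k\ge\max\{\lceil1/\mu\rceil,k-s\}$. By (5.7), they contribute at most $5$ to (5.6).

For the other indices, order the windows $[k-L_k,k)$ by increasing length. Select a window whenever it is disjoint from those already selected, and let $\mathcal S$ be the set of selected indices. Every window meets a selected window $[k'-L_{k'},k')$ that is no longer than itself, and then $L_k\ge\max\{L_{k'},|k-k'|\}$. By (5.7), these indices contribute at most

$$5\sum_{k'\in\mathcal S}(\mu L_{k'})^{1-\kappa}\le C\sum_{k'\in\mathcal S}D[k'-L_{k'},k')\le CD[s,t)\le\frac{4C}{\pi_*}.$$

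The first inequality uses Lemma 5.3 and $\|x_{k'}\|>1/2$. The last uses Lemma 5.1. ∎

Each term $\mu q_k^{-\kappa}$ is at most $1$. We can therefore cut $(s,t]$ into consecutive blocks on which these terms sum to a number in $(C_1,C_1+1]$, followed by a remainder with sum at most $C_1$. Each block halves the norm, and the remainder does not increase it. This proves Theorem 4.1. ∎

### 5.2. Proof of Theorem 4.2.

Let $\mathcal F_k$ be generated by $\mathcal F_0$, the $\omega_t$ with $t\le k$, and the $v_t^j$ with $t<k$. Then $M_k$ and $q_k$ are $\mathcal F_k$-measurable, $\xi_k$ is $\mathcal F_{k+1}$-measurable, and

$$\mathbb E[\xi_k|\mathcal F_k]=0,\qquad \mathbb E[|\xi_k|^r|\mathcal F_k]\le C_r\mu^r\quad(r>0). \tag{5.8}$$

The next two lemmas assume Conditions 3.1–3.3 but no bound on the regressors.

**LEMMA 5.5.** *Let $S\le T$ be bounded stopping times, $z_S=0$, and $z_{t+1}=M_tz_t+\xi_t$ for $t\ge S$. For every $r\ge2$,*

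$$\mathbb E\max_{S\le t\le T}\|z_t\|^r\le C_r\mu^r\,\mathbb E(T-S)^{r/2}.$$

*Proof.* See Appendix B. ∎

To bound the error of a competitor from below, define the unnormalized quantities

$$H_k^i(h)=\frac1{\gamma^2}\sum_{t=0}^{k-1}|h_{t+1}-h_t|^2+\sum_{(j,t)\in R_k^i}\big((\varphi_t^j)^Th_t\big)^2,\qquad g_k^i=\max\{|h_k|^2:H_k^i(h)\le1\}.$$

By (3.1) and Condition 3.2, $g_k^i$ is $\mathcal Y_k^i$-measurable.

**LEMMA 5.6.** *Every estimator satisfies*

$$P\big(|\check\theta_k^i-\theta_k|^2\ge g_k^i\,\big|\,\mathcal Y_k^i\big)\ge e^{-b}/4\quad\text{a.s.}$$

*Consequently $\mathbb E(g_k^i)^{r/2}\le4e^b\,\mathbb E\varepsilon_k^r$ for every $r>0$.*

*Proof.* Condition on $\mathcal F_0$. This fixes $\theta_0$ and $R=R_k^i$. Let $Y=(y_t^j)_{(j,t)\in R}$. By (3.1) and Condition 3.2, each $\varphi_t^j$ with $(j,t)\in R$ is a function of the entries of $Y$ with times less than $t$. For fixed $\Theta=(\theta_1,\dots,\theta_k)$, the map from $(v_t^j)_{(j,t)\in R}$ to $Y$ therefore translates each coordinate by a function of earlier ones. It preserves Lebesgue measure, so $(\Theta,Y)$ has density

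$$\prod_{t=1}^k\gamma^{-m}f_t\Big(\frac{\theta_t-\theta_{t-1}}\gamma\Big)\prod_{(j,t)\in R}f_t^j\big(y_t^j-(\varphi_t^j)^T\theta_t\big),$$

where $f_t$ and $f_t^j$ are the densities of $\omega_t$ and $v_t^j$.

Now fix $Y$ as well. The regressors in this expression and the vector $\check\theta_k^i$ become constants. Let $F$ be the conditional density of $\Theta$. Choose a path with $H_k^i(h)\le1$ and $|h_k|^2=g_k^i$, and put $F_\pm(\Theta)=F(\Theta\pm(h_1,\dots,h_k))$. Applying (3.2) to each factor gives $F_+F_-\ge e^{-b}F^2$. By the Schwarz inequality,

$$e^{-b}\le\Big(\int\sqrt{F_+F_-}\Big)^2\le2\int\min\{F_+,F_-\}.$$

For either sign, the conditional probability in the lemma equals

$$\int F_\pm(\Theta)\,1_{\{|\theta_k\pm h_k-\check\theta_k^i|\ge|h_k|\}}\,d\Theta.$$

At each $\Theta$, at least one of the two indicators equals $1$. Twice the probability is thus at least $\int\min\{F_+,F_-\}\ge e^{-b}/2$. ∎

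We now prove Theorem 4.2. Since $|\varphi_t^j|\le K$, we have $H_k^i\le\Lambda J_k^i/\mu$ with $\Lambda=\max\{\mu^2/\gamma^2,1+K^2\}$. Hence $q_k^i\le\Lambda g_k^i/\mu$, and Lemma 5.6 gives

$$\mathbb Eq_k^{\kappa p/2}\le1+C\,\mathbb E(\varepsilon_k/\sqrt\mu)^{\kappa p}. \tag{5.9}$$

Define stopping times by $t_0=0$ and

$$t_{l+1}=N\wedge\inf\Big\{t>t_l:\mu\sum_{k=t_l+1}^tq_k^{-\kappa}>C_1\Big\},$$

and put $\ell_l=t_{l+1}-t_l$. Sums over $l$ below run over the nonempty blocks $(t_l,t_{l+1}]$, of which there are at most $N$. On each block, $\mu\sum q_k^{-\kappa}\le C_1+1$. Jensen's inequality for $u\mapsto u^{-p/2}$ then gives

$$(\mu\ell_l)^{1+p/2}\le(C_1+1)^{p/2}\,\mu\sum_{k=t_l+1}^{t_{l+1}}q_k^{\kappa p/2}. \tag{5.10}$$

Put $r=p+2$ and

$$X_l=\frac{\|e_{t_l}\|}{\sqrt\mu},\qquad Z_l=\frac1{\sqrt\mu}\max_{t_l\le t\le t_{l+1}}\|e_t-\Phi(t,t_l)e_{t_l}\|_t.$$

By Lemma 5.5, $\mathbb EZ_l^r\le C\,\mathbb E(\mu\ell_l)^{r/2}$. For every nonempty block except the last, Lemma 5.4 gives $X_{l+1}\le X_l/2+Z_l$. By convexity, $X_{l+1}^r\le\frac12X_l^r+\frac12(2Z_l)^r$, and so

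$$\sum_lX_l^r\le2X_0^r+2^r\sum_lZ_l^r.$$

Young's inequality gives

$$\mu\sum_{k=1}^N\Big(\frac{\|e_k\|}{\sqrt\mu}\Big)^p\le\sum_l\mu\ell_l(X_l+Z_l)^p\le\sum_l\big[(\mu\ell_l)^{r/2}+(X_l+Z_l)^r\big].$$

By the preceding bounds and (5.10), the expectation of the right-hand side is at most

$$C\,\mathbb EX_0^r+C\mu\sum_{k=1}^N\mathbb Eq_k^{\kappa p/2}.$$

Divide by $\mu N$ and apply (5.9) to obtain (4.2). ∎

### 5.3. Proofs of Theorem 4.3 and Corollary 4.4.

The assumptions of Theorem 4.3 are in force. Constants may now depend on the system and the estimator, but not on $k$.

**LEMMA 5.7.** *If some estimator is $L_r$-stable, then for every $0<\zeta<r/2$,*

$$\sup_kP(q_k\ge x)\le Cx^{-\zeta},\qquad x\ge1. \tag{5.11}$$

*Proof.* By Lemma 5.6, $\sup_{k,i}\mathbb E(g_k^i)^{r/2}<\infty$. It remains to compare $q_k^i$ with $g_k^i$.

Suppose first that $n=1$, and omit the node index from the regressors. Given a path $h$, let $h_t'$ be the projection of $h_t$ onto $\varphi_t^\perp$ if $t<k$ and $|\varphi_t|>1$, and let $h_t'=h_t$ otherwise. For $t<k$, both $|h_t'-h_t|^2$ and $(\varphi_t^Th_t')^2$ are at most $2h_t^TA_th_t$. Thus $H_k^1(h')\le CJ_k^1(h)$ and $h_k'=h_k$. Hence $q_k^1\le Cg_k^1$, which suffices.

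Suppose next that the regressors have bounded moments of all orders. Fix $\delta\in(0,1)$ and $x>1$, and put $L=\lceil x/\mu\rceil$. If $q_k^i\ge x$, then $L\le k$ by Remark 3.1, and some path has $|h_k|^2=x$ and $J_k^i(h)\le1$. For $k-L\le t\le k$,

$$|h_t|\le\sqrt x+\sqrt{\mu L}\le2\sqrt{\mu L}.$$

With $\psi$ as in (5.2), the path $h_t'=\psi_th_t$ therefore satisfies $J_k^i(h')\le2J_k^i(h)+8\le10$. If also $1+|\varphi_t^j|^2\le x^\delta$ for all $j$ and all $k-L\le t<k$, then $H_k^i(h')\le Cx^\delta$, and so $g_k^i\ge cx^{1-\delta}$. It follows that

$$P(q_k^i\ge x)\le P(g_k^i\ge cx^{1-\delta})+nL\sup_{j,t}P(1+|\varphi_t^j|^2>x^\delta)\le Cx^{-(1-\delta)r/2}.$$

Take $\delta$ small and sum over $i$. ∎

**LEMMA 5.8.** *If (5.11) holds for some $\zeta>0$, then the filter is $L_p$-stable for $0<p<2\zeta/\kappa$.*

*Proof.* Choose $p'\in(p,2\zeta/\kappa)$ and $\delta\in(0,1)$ so that $\zeta'=\zeta(1-\delta)/\kappa>p'/2$. For $1\le\ell\le k$, put $x=\ell^{(1-\delta)/\kappa}$. By Markov's inequality, the probability that $q_t\ge x$ for more than half the times $t\in(k-\ell,k]$ is at most $C\ell^{-\zeta'}$. Outside this event, $\sum_{t=k-\ell+1}^kq_t^{-\kappa}\ge\ell^\delta/2$. Theorem 4.1 therefore gives

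$$\mathbb E|\Phi(k,k-\ell)|^{p'}\le C\ell^{-\zeta'}. \tag{5.12}$$

Let $k_l=\max\{k+1-2^l,0\}$ for $l\ge0$. By (2.3),

$$e_k=\Phi(k,0)e_0+\sum_{l:\,k_l>0}\Phi(k,k_l)z^{(l)},\qquad z^{(l)}=\sum_{t=k_{l+1}}^{k_l-1}\Phi(k_l,t+1)\xi_t.$$

The first term is bounded by $C|e_0|$. By Lemma 5.5, $z^{(l)}$ has $L_a$-norm at most $C_a2^{l/2}$ for every $a$. By (5.12) and Hölder's inequality, the $l$th summand has $L_p$-norm at most $C2^{-l(\zeta'/p'-1/2)}$. These bounds are summable. For $p<1$, sum their $p$th powers instead. ∎

Theorem 4.3 follows from Lemmas 5.7 and 5.8, as do the implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) of Corollary 4.4.

For (iii)$\Rightarrow$(i), note that $(i,k)\in R_{k+1}^i$, and that $R_k^j\subset R_{k+1}^i$ whenever $w_k^{ij}>0$. By induction and Condition 3.2, $\hat\theta_k^i$ is $\mathcal Y_k^i$-measurable. Thus the filter is itself an estimator. ∎

## 6. Examples.

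In Examples 1–3 the noises are standard Gaussian, $\theta_0=\hat\theta_0^i=0$, and each nonzero off-diagonal weight equals a fixed $w\in(0,(1-\mu)/2]$. The regressors and links are deterministic and depend on an integer $T\ge1$. Constants do not depend on $T$. In each example we construct an estimator with

$$\sup_k\mathbb E\varepsilon_k^2\le CT. \tag{6.1}$$

It outputs $0$ during the first $O(T)$ steps, until the data it needs are available.

To bound the filtering error from below, we keep only the contribution of the drift in (2.3). For any $U\in\mathbb R^{mn}$,

$$|U|^2\,\mathbb E|e_k|^2\ge\gamma^2\sum_{t=1}^k\Big|\sum_iz_t^i\Big|^2,\qquad z_t=\Phi(k,t)^TU. \tag{6.2}$$

**Example 1 (the square).** Let $n=m=1$ and $\varphi_k=1/T$. The estimator $\sum_{t=k-T}^{k-1}y_t$ has mean square error at most $(1+\gamma^2)T$. With $U=1$,

$$z_t=\Big(1-\frac{\mu}{1+T^2}\Big)^{k-t}\ge\frac12\qquad\text{for }k-t\le T^2/2.$$

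Hence

$$\liminf_k\mathbb E|e_k|^2\ge\gamma^2T^2/8. \tag{6.3}$$

**Example 2 (the fourth power).** Slowly rotating regressors are a known obstacle for gradient algorithms; see, e.g., [5]. We combine them with rare communication. Let $n=m=2$, and link the nodes symmetrically only at the multiples of $2T$. Put

$$\alpha_t=T^{-2}\operatorname{dist}(t,2T\mathbb Z),\qquad \varphi_t^1=(1,0)^T,\qquad \varphi_t^2=(\cos\alpha_t,\sin\alpha_t)^T.$$

Each period contains at least $T$ times with $\alpha_t\ge1/(2T)$. At these times, $(y_t^2-y_t^1\cos\alpha_t)/\sin\alpha_t$ equals the second coordinate of $\theta_t$ plus independent noise of variance at most $32T^2$. Averaging $T$ such values leaves noise variance at most $32T$. The first coordinate is measured by $y_t^1$. At each link time, let the nodes exchange the data of the period just completed. The data in use are never more than $4T$ steps old, so (6.1) holds.

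For the filter, let $U_t=\operatorname{col}\{(0,1)^T,(-\sin\alpha_t,\cos\alpha_t)^T\}$. Its blocks are orthogonal to the respective regressors and coincide at link times. Thus $M_tU_t=U_t$. Also, $M_t$ is symmetric and

$$0\le M_t\le I-\mu\operatorname{diag}\{A_t^1,A_t^2\}.$$

With $\Delta=\alpha_{t+1}-\alpha_t=\pm T^{-2}$, we have

$$U_{t+1}-U_t=V_t+V_t',\qquad V_t=\operatorname{col}\{0,-\varphi_t^2\sin\Delta\},\qquad |V_t'|\le\Delta^2/2.$$

Take $U=U_k$ in (6.2) and put $\delta_t=z_t-U_t$. Then $\delta_k=0$ and $\delta_t=M_tu$, where $u=\delta_{t+1}+V_t'+V_t$. Let $\chi$ be the inner product of $\varphi_t^2$ with the second block of $u$. Then

$$|\delta_t|^2\le|u|^2-\frac\mu2\chi^2\le|\delta_{t+1}+V_t'|^2+2|\Delta\chi|-\frac\mu2\chi^2\le|\delta_{t+1}+V_t'|^2+\frac{2\Delta^2}\mu.$$

If $|\delta_{t+1}|\le1/2$, the right-hand side is at most $|\delta_{t+1}|^2+3/(\mu T^4)$. By backward induction, $|\delta_t|\le1/2$ whenever $k-t\le\mu T^4/12$. For these $t$, the sum of the two blocks of $z_t$ has norm at least $2\cos(1/2)-\sqrt2/2>1$. Hence

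$$\liminf_k\mathbb E|e_k|^2\ge\gamma^2\mu T^4/24. \tag{6.4}$$

**Example 3 (unbalanced links).** This example uses the mechanism behind Moreau's counterexample to consensus with one-way links [15]. Let $n=3$, $m=1$, $\varphi_k^1=1$, and $\varphi_k^2=\varphi_k^3=0$. The weights have period $T+2$, with the following nonzero off-diagonal entries:

- in the first step, $w^{21}=w^{13}=w$;
- in each of the next $T$ steps, $w^{23}=w$;
- in the last step, $w^{32}=w$.

Relaying one observation of node 1 per period gives every node an observation at most $2T+4$ steps old. Thus (6.1) holds.

The matrices $M_t$ are nonnegative and substochastic, and their last two rows sum to $1$. For $U=(0,0,1)^T$, the vector $z_t$ is the law of a Markov chain that starts at node 3 at time $k$, runs backward in time, and can be killed only at node 1. The chain stays at node 3 during the initial incomplete period. To leave $\{2,3\}$ in a complete period, it must remain at node 2 through all $T$ middle steps. This has probability at most $(1-w)^T$. Hence $\sum_iz_t^i\ge1/2$ for at least $\frac12(1-w)^{-T}$ values of $t$ when $k$ is large, and

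$$\liminf_k\mathbb E|e_k|^2\ge\gamma^2(1-w)^{-T}/8. \tag{6.5}$$

*Proof of Theorem 4.5.* Make $T$ an $\mathcal F_0$-measurable random variable. Given $T$, all error vectors above are centered Gaussian vectors of dimension at most $4$. Their conditional $p$th moments are therefore comparable to the $p/2$ powers of their conditional second moments.

For (a), use Example 1 in Case (C) and Example 2 in Case (U), with $P(T=l)$ proportional to $l^{-1-\kappa p/2}$. By (6.1), $\sup_k\mathbb E\varepsilon_k^r\le C\,\mathbb ET^{r/2}<\infty$. By (6.3), (6.4), and Fatou's lemma,

$$\liminf_k\mathbb E|e_k|^p\ge c\,\mathbb ET^{\kappa p/2}=\infty.$$

For (b), use Example 3 with $P(T=l)$ proportional to $e^{-\sqrt l}$. All moments of $T$ are finite, while $\mathbb E(1-w)^{-pT/2}=\infty$ for every $p>0$. The same argument, with (6.5), completes the proof. ∎

*Remark 6.1.* In Example 1, let $P(T=l)$ be proportional to $e^{-l}$. The three statements of Corollary 4.4 then hold. The event $T=\lceil k^{1/3}\rceil$ shows that $\mathbb E|\Phi(k,0)|\ge c\exp(-Ck^{1/3})$, so $L_1$-exponential stability fails. By [21, Theorem 4.1], the cooperative information condition fails too.

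**Example 4 (the remaining assumptions).** Neither smoothness of the noise nor, for $n\ge2$, the moment assumption on the regressors can simply be deleted from Theorem 4.3. Let $\gamma=1$ and $\theta_0=\hat\theta_0^i=0$.

First take $n=m=1$, $\varphi_k=2^{-k}$, and independent random signs $v_k,\omega_k$. The sign of $y_k$ reveals $v_k$, and then $y_k$ reveals $\theta_k$.

Next take $n=m=2$, a permanent symmetric link, Gaussian noises, $\varphi_k^1=(2^k,0)^T$, and $\varphi_k^2=(2^k,1)^T$. Then $(2^{-k}y_k^1,\ y_k^2-y_k^1)^T$ estimates $\theta_{k+1}$ with bounded error moments.

In both systems some estimator is $L_r$-stable for every $r$. However, the last coordinate of $\sum_i\hat\theta_k^i$ changes by at most $2^{-k}(|e_k|+|v_k^n|)$ in step $k$, and $\mathbb E|e_k|^2=O(k)$ by Lemma 5.1 and (5.8). This coordinate stays bounded in $L_2$ while that of $\theta_k$ is a random walk. Hence $\mathbb E|e_k|^2\to\infty$.

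## 7. Concluding remarks.

For a random-walk parameter with smooth independent noises, balanced weights, and bounded regressors, the price of using consensus NLMS is at most a square on uniformly jointly connected networks and at most a fourth power on arbitrary exogenous networks. Both exponents are attained. Under the assumptions of Theorem 4.3, the filter therefore needs no more information than any other estimator to keep all error moments bounded.

Some limits of these results should be noted. The endpoint $p=r/\kappa$ is proved only for time averages with bounded regressors. The exponent $4$ is shown to be sharp for a gain fixed independently of the signals, and a data-driven gain might lower it. The dependence of the constants on $n$ has not been optimized. It would also be of interest to find the corresponding exponents for distributed least squares and Kalman filters, and for correlated parameter drift.

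## Appendix A. Proof of Lemma 5.2.

The proof works with the sorted values of the nodes, a familiar device in consensus theory (see, e.g., [11]). Put $D=D[s,t)$, $\eta=\sqrt{\mu(t-s)D}$, and $\delta=\sqrt{D/\beta}$. Fix a unit vector $u$ and let $\chi_\tau^i=u^Tx_\tau^i$. Then

$$\Big|\chi_{\tau+1}^i-\sum_jw_\tau^{ij}\chi_\tau^j\Big|\le\sqrt{\mu d_\tau},\qquad \sum_{\tau=s}^{t-1}\sqrt{\mu d_\tau}\le\eta. \tag{A.1}$$

Moreover, every link $\{i,j\}$ at a time $\tau\in[s,t)$ satisfies $|\chi_\tau^i-\chi_\tau^j|\le\delta$.

Sort the numbers $\chi_s^1,\dots,\chi_s^n$, and split the nodes into groups at each gap larger than $2\eta+\delta$. The initial values in a group span an interval of length at most $(n-1)(2\eta+\delta)$.

We claim that at each time $\tau\in[s,t]$, every value is within $\sum_{l=s}^{\tau-1}\sqrt{\mu d_l}$ of the initial interval of its group. This is clear at time $s$. If it holds at $\tau<t$, then values in different groups differ by more than $\delta$, so no link joins two groups at time $\tau$. The averaging step thus stays within groups, and (A.1) gives the claim at time $\tau+1$.

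It follows that each component of $\mathcal G[s,t)$ lies in one group. For $i,j$ in the same component,

$$|\chi_\tau^i-\chi_{\tau'}^j|\le(n-1)(2\eta+\delta)+2\eta\le n(2\eta+\delta).$$

Take the supremum over $u$ and use $(2\eta+\delta)^2\le8(\eta^2+\delta^2)$. ∎

## Appendix B. Proof of Lemma 5.5.

We use the Burkholder–Davis–Gundy inequality [2]: for $\sigma\ge1$, a real martingale $N_t$ with $N_0=0$ satisfies

$$\mathbb E\max_t|N_t|^\sigma\le C_\sigma\,\mathbb E\Big(\sum_t|N_{t+1}-N_t|^2\Big)^{\sigma/2}.$$

Put $\sigma=r/2$, $Z=\max_{S\le t\le T}\|z_t\|$, and $Q=\sum_{S\le t<T}|\xi_t|^2$. Since $T$ is bounded, all moments of $Z$ and $Q$ are finite. Let $N_t$ have increments

$$1_{\{S\le t<T\}}\sum_i\pi_{t+1}^i\big((M_tz_t)^i\big)^T\xi_t^i.$$

It is a martingale by (5.8), because $\pi_{t+1}$ is $\mathcal F_0$-measurable. By Lemma 5.1, $\|M_tz_t\|_{t+1}\le\|z_t\|_t$. Hence $Z^2\le Q+2\max_t|N_t|$, and the squared increments of $N_t$ sum to at most $Z^2Q$. Therefore

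$$\mathbb EZ^r\le C\,\mathbb EQ^\sigma+C(\mathbb EZ^r)^{1/2}(\mathbb EQ^\sigma)^{1/2},$$

which gives $\mathbb EZ^r\le C\,\mathbb EQ^\sigma$.

Now expand $Q^\sigma$ along the partial sums of $Q$, using $(x+y)^\sigma-x^\sigma\le C(x^{\sigma-1}y+y^\sigma)$ for $x,y\ge0$. Conditioning each increment on $\mathcal F_t$ and applying (5.8), we obtain

$$\mathbb EQ^\sigma\le C\mu^2\,\mathbb E\big[Q^{\sigma-1}(T-S)\big]+C\mu^r\,\mathbb E(T-S).$$

Since $T-S$ is a nonnegative integer, $T-S\le(T-S)^\sigma$. By Young's inequality, the right-hand side is at most $\frac12\mathbb EQ^\sigma+C\mu^r\,\mathbb E(T-S)^\sigma$. The lemma follows. ∎
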